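\documentclass[twoside]{article}
\usepackage{amsmath,amssymb,theorem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
{\theorembodyfont{\rmfamily}
 \newtheorem{example}[theorem]{Example}
 \newtheorem{remark}[theorem]{Remark}}
\newenvironment{prooff}{\noindent{\em Proof.}}{$\blacksquare$\medskip}
\newcommand{\mcA}{\mathcal{A}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcJ}{\mathcal{J}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\Expec}{\mathcal{E}}
\DeclareMathOperator{\Lin}{Lin}

\begin{document}

\title{Grade of Membership Analysis:\\ A Sharp Threshold for Identifiability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In grade of membership (GoM) analysis, the law of $J$ categorical measurements is a mixture of independent laws, and the mixing distribution lies in a $K$-dimensional subspace. Kovtun, Akushevich, Manton and Tolley derived a system of equations for this subspace. They later showed that it generically determines the subspace for $K$ up to about $n/2$, where $n$ is the number of free outcome probabilities.

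We show that the true range is governed by the sign of one explicit integer. If it is negative, the subspace is generically not identifiable. If it is positive, and the measurements satisfy a mild condition of size and balance, the subspace is generically identifiable. For long questionnaires the exact range is $K\le n-2$. In particular, for $K\ge10$, exactly $K+2$ binary measurements are needed. We also determine which conditional moments are identifiable.

\smallskip\noindent
{\em {\bf Keywords:} Grade of membership analysis, latent structure analysis, generic identifiability, Ledermann bound.}

\smallskip\noindent
{\em {\bf AMS subject classifications:} Primary 62H25; secondary 62R01.}
\end{abstract}

%=======================================================================
\section{Introduction}

Grade of membership (GoM) analysis goes back to \cite{WC}. It describes $J$ categorical measurements, with $L_1,\dots,L_J$ outcomes, by assigning to each individual a vector $\beta$ of outcome probabilities.

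In the formulation of Kovtun, Akushevich, Manton and Tolley \cite{K04}, the distribution of $\beta$ is arbitrary, except that it lies in a $K$-dimensional linear subspace $Q$. Their main result has two parts. A basis of $Q$, together with the conditional moments of the hidden state, solves a system of polynomial equations. Conversely, under a condition (G3) on completions of a ``moment matrix,'' every solution spans $Q$. They suggested that (G3) is close to necessary, and left the necessary conditions open.

Put $n=\sum_j(L_j-1)$ and $c=n+1-K$. The best explicit range of generic identifiability known to us for general $L_j$ is
\begin{equation}\label{eq:old}
K\le \tfrac n2-\max_jL_j+\tfrac52
\end{equation}
(\cite[Theorem 4.4]{K07}). For binary measurements one can instead apply the theorem of Bekker and ten Berge on factor analysis \cite{BB}, which gives the Ledermann range $c(c+1)>2J$. Both results restore the covariance matrix of $\beta$ from its off-diagonal blocks. Counting parameters shows that this is generically impossible unless
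\begin{equation}\label{eq:cov}
c(c+1)\ge\sum_jL_j(L_j-1).
\end{equation}
Other identifiability results restrict the population, for instance to finitely many classes \cite{AMR} or by requiring pure subjects \cite{CG}. With a logistic or similar response function and an unrestricted hidden distribution, identifiability fails almost everywhere \cite{CX}.

Our main result, given in section \ref{sec:Main}, uses moments of all orders. Let
\begin{equation}\label{eq:delta}
H=\#\Big\{a\in\mathbb Z^J \Bigm| 0\le a_j<L_j,\ \sum_ja_j<c\Big\},\qquad \delta=H-cK .
\end{equation}
If $\delta<0$, then $Q$ is generically not identifiable. If $\delta>0$, then generically every normalized solution of the system spans $Q$, provided the measurements can be divided into four groups that are not too small. It is enough that each group have $\sum(L_j-1)\ge\max(20,3n^{1/3})$. Under this condition the question is settled for every $K$, except at most one value with $\delta=0$, where we prove only that finitely many subspaces occur.

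For long questionnaires the threshold is $c=3$, whereas (\ref{eq:cov}) forces $c$ to grow at least as $\sqrt n$. The result also covers cases in which (G3) fails for every distribution.

The plan of the article is the following.

Sections \ref{sec:Prelim} and \ref{sec:Problem} fix notation and reduce the problem to one about polynomials vanishing on a subspace.

Section \ref{sec:Relations} counts these polynomials and bounds the number that also vanish on a larger subspace. This bound, theorem \ref{th:key}, is the central step.

Section \ref{sec:Pairs} uses it to show that two subspaces rarely explain the same observations.

Section \ref{sec:Main} proves the identifiability theorems and characterizes the identifiable conditional moments.

%=======================================================================
\section{Preliminaries}\label{sec:Prelim}

\subsection{Notation}

We write $[p..q]$ for an interval of integers, $|a|=\sum_ja_j$, and $t_+=\max(t,0)$. Integer vectors are ordered componentwise.

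The {\em weight} of measurement $j$ is $n_j=L_j-1\ge1$. The weight of a set of measurements is the sum of their weights, and $(n_1,\dots,n_J)$ is the {\em design}. We assume $J\ge2$ and $2\le K\le n$, and put $d=K-1$. Thus $c=n-d\ge1$. Let $\mcA=\prod_j[0..n_j]$ and $\mcA'=\{a\in\mcA\mid a_1=0\}$.

\subsection{Multi-affine polynomials}

Let $V=V_1\oplus\dots\oplus V_J$, where the {\em block} $V_j$ has coordinates $x_{jl}$, $l\in[1..n_j]$. Let $\mcP$ be the space of polynomials whose monomials contain at most one variable from each block. It is invariant under translations and under linear changes of coordinates within blocks. Let $\mcP^+$ be the span of its monomials of degree at least 2.

For a linear subspace $W\subseteq V$ put
\[
I(W)=\{f\in\mcP\mid f|_W=0\},\qquad R(W)=I(W)\cap\mcP^+ .
\]
Both spaces are graded by degree, and $\dim R(W)=\dim I(W)-\dim V/W$.

A $d$-dimensional subspace $W$ is {\em regular} if the images of any $c$ standard basis vectors form a basis of $V/W$. Regular subspaces form a dense open subset of the Grassmannian, which has dimension $cd$.

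\subsection{Generic points}

A property holds {\em generically} on an irreducible variety if it holds outside a proper algebraic subset. Sections \ref{sec:Relations} and \ref{sec:Pairs} work over $\mathbb C$. Real points are Zariski dense in our parameter space, so the conclusions apply to generic real parameters.

%=======================================================================
\section{The Problem}\label{sec:Problem}

Let $\mu_\beta$ be the distribution of $\beta=(\beta_{jl})$, where $\beta_{jl}\ge0$ and $\sum_{l=1}^{L_j}\beta_{jl}=1$. We keep the two model assumptions of \cite{K04}.
\begin{enumerate}
\item[(G1)] Given $\beta$, the outcomes $X_1,\dots,X_J$ are independent, and $X_j=l$ with probability $\beta_{jl}$.
\item[(G2)] The smallest linear subspace $Q$ supporting $\mu_\beta$ has dimension $K$.
\end{enumerate}
For $\ell\in\prod_j[0..L_j]$ let $\mcJ(\ell)=\{j\mid\ell_j=0\}$. The event $X=\ell$ means that $X_j=\ell_j$ for all $j\notin\mcJ(\ell)$. Its probability is $M_\ell=\Expec\prod_{j\notin\mcJ(\ell)}\beta_{j\ell_j}$.

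The main system of \cite{K04} has unknowns $\alpha^k_{jl}$, $k\in[1..K]$, and $h^v_\ell$, where $v$ is a vector of $K$ nonnegative integers with $|v|\le|\mcJ(\ell)|$:
\begin{equation}\label{eq:sys}
\begin{cases}
\sum_k\alpha^k_{jl}\,h^{v+\boldsymbol 1_k}_\ell=h^v_{\ell+\boldsymbol l_j},& j\in\mcJ(\ell),\ l\in[1..L_j],\ |v|<|\mcJ(\ell)|,\\[2pt]
h^0_\ell=M_\ell,&\\[2pt]
\sum_{|v|=r}\frac{r!}{v_1!\cdots v_K!}\,h^v_0=1,& r\in[0..J].
\end{cases}
\end{equation}
Here $\boldsymbol l_j$ has $l$ in position $j$ and zeros elsewhere. A solution is {\em normalized} if $\sum_l\alpha^k_{jl}=1$ for all $j,k$; for a basis of $Q$ this is condition $(\Lambda_0)$ of \cite{K04}. If $\alpha^1,\dots,\alpha^K$ is such a basis and $\beta=\sum_kG_k\alpha^k$, then $h^v_\ell=M_\ell\,\Expec(G^v\mid X=\ell)$ gives a solution \cite[Theorem 7.1]{K04}. The problem is whether there are others.

Put $m=\Expec\beta$ and use the centered coordinates $x_{jl}=\beta_{jl}-m_{jl}$, $l\le n_j$. In these coordinates the support of $\mu_\beta$ spans a $d$-dimensional subspace $W\subset V$. Given $m$, the spaces $W$ and $Q$ determine each other. Let $S$ be the collection of central moments of orders $2,\dots,J$, viewed as a linear functional on the polynomials on $W$ with terms of these degrees. The law of $X$ is equivalent to the pair $(m,T)$, where
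\[
T(f)=S(f|_W),\qquad f\in\mcP^+ .
\]

A statement holds for {\em generic} $\mu_\beta$ if it holds whenever $(m,W,S)$ lies outside a proper algebraic subset that depends only on the design and on $K$. Only the true distribution is assumed generic; its competitors are arbitrary.

\begin{proposition}\label{prop:real}
The set of triples $(m,W,S)$ that come from distributions satisfying (G2) has nonempty interior. For generic $\mu_\beta$, the triple lies in this interior.
\end{proposition}

\begin{prooff}
Take $m$ with positive entries and the uniform distribution on a small ball of $W$. The Gram matrix of the monomials of degree at most $J$ is nonsingular. So multiplying the density by polynomials close to 1 produces all nearby moments, uniformly for nearby $(m,W)$. This gives an interior point.

By Carath\'eodory's theorem every attainable triple is attained with a bounded number of atoms. Hence the set is semialgebraic, and its boundary lies in a proper algebraic subset.
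\end{prooff}

We say that a subspace $W'\subseteq V$ {\em fits} $T$ if $T$ vanishes on $R(W')$. The subspace of any distribution with the given law of $X$ fits $T$. If $W'$ fits, so does every larger subspace. Therefore, if only finitely many $d$-dimensional subspaces fit, then no smaller one does.

\begin{proposition}\label{prop:fit}
For a normalized solution of (\ref{eq:sys}), $m$ is an affine combination of the $\alpha^k$. The span $W'$ of the vectors $\alpha^k-m$ has dimension at most $d$ and fits $T$.
\end{proposition}

\begin{prooff}
Define a linear functional on polynomials in $g_1,\dots,g_K$ of degree at most $J$ by $\Phi(g^v)=h^v_0$. Put $\alpha_{jl}(g)=\sum_k\alpha^k_{jl}g_k$. Induction on the number of nonzero entries of $\ell$ gives
\begin{equation}\label{eq:Phi}
h^v_\ell=\Phi\Big(g^v\prod_{j\notin\mcJ(\ell)}\alpha_{j\ell_j}(g)\Big).
\end{equation}
In particular $m=\sum_k\Phi(g_k)\alpha^k$, and $\sum_k\Phi(g_k)=1$. So $\dim W'\le d$.

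The linear map $x_{jl}(g)=\alpha_{jl}(g)-m_{jl}\sum_{l'}\alpha_{jl'}(g)$ has image $W'$. The same linear combination expresses $x_{jl}$ through the $\beta_{jl'}$. Expanding products and using (\ref{eq:Phi}) with $v=0$, we get $\Phi(f(x(g)))=T(f)$ for $f\in\mcP^+$. Thus $W'$ fits.
\end{prooff}

So the property to be proved is the following.
\begin{enumerate}
\item[(U)] For generic $(W,S)$, the only $d$-dimensional subspace that fits $T$ is $W$.
\end{enumerate}

%=======================================================================
\section{Relations between moments}\label{sec:Relations}

\subsection{The number of relations}

Elements of $R(W)$ are the linear relations that $W$ imposes on the observed moments. Counts of this kind are known in commutative algebra, as dimensions of products of spaces of linear forms \cite{C,CT}. We give direct proofs of the two that we need.

\begin{proposition}\label{prop:upper}
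Let $U\subseteq V$ be a subspace, and fix an ordered basis in each block. Call $a\in\mcA$ {\em spanning} if the first $a_j$ basis vectors of the blocks $j=1,\dots,J$ together span $V/U$. Then $\dim I(U)$ is at most the number of nonspanning $a$. In particular, $\dim I(W)\le H$ for regular $W$.
\end{proposition}

\begin{prooff}
Use the coordinates of the given bases. The monomials $x^{(a)}=\prod_{j:a_j>0}x_{ja_j}$, $a\in\mcA$, form a basis of $\mcP$. For every spanning $a$, a generic coset of $U$ contains a point $p_a$ whose nonzero coordinates are exactly the $x_{jl}$ with $l\le a_j$. We have $x^{(b)}(p_a)\ne0$ if and only if $b\le a$. So the monomials with spanning indices are linearly independent on this coset. The claim follows because $\mcP$ is invariant under translations.
\end{prooff}

Until the end of section \ref{sec:Pairs} we assume that the design is {\em standard}: $n_1\ge c$, and $[2..J]$ is a disjoint union of sets $\Gamma_1,\Gamma_2,\Gamma_3$, each of weight at least $c$. Then
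\begin{equation}\label{eq:H}
H=\sum_{a\in\mcA'}(c-|a|)_+,\qquad H\ge\binom{c+3}4,\qquad K\ge3c+1 .
\end{equation}
The middle inequality holds because $a_1$ and the three group sums can be any nonnegative integers with total less than $c$.

Fix a regular $W$ and put $N=V/W$. Let $N_j$ be the image of $V_j$ in $N$, and let $u_{jl}$ be the images of its basis vectors. Put $F_a=\Lin(u_{jl}\mid l\le a_j)$. For $x\in V$, let $y_j\in N$ be the image of the $j$th block of $x$, and put $y_\Gamma=\sum_{j\in\Gamma}y_j$ and $y=\sum_jy_j$. Then $W=\{y=0\}$, and
\begin{equation}\label{eq:onto}
(y,y_{\Gamma_1},y_{\Gamma_2},y_{\Gamma_3}):V\to N^4\quad\text{is onto.}
\end{equation}
If $\Delta_1,\dots,\Delta_r$ are disjoint subsets of $[2..J]$ and $\omega$ is an alternating $(r+1)$-form on $N$, then
\begin{equation}\label{eq:omega}
\omega(y,y_{\Delta_1},\dots,y_{\Delta_r})\in I(W).
\end{equation}
Indeed, replacing $y$ by $y-\sum_iy_{\Delta_i}$ shows that this polynomial lies in $\mcP$.

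For $f\in I(W)$ and $\xi\in N$, the restricted derivative $\partial_\xi f|_W$ does not depend on the representative of $\xi$. Put
\[
A(W,f)=\{\xi\in N\mid\partial_\xi f|_W=0\}.
\]
For a subspace $A\subseteq N$, let $W_A$ be its preimage in $V$.

\begin{proposition}\label{prop:exact}
Let $W$ be regular.
{\normalfont (a)} $\dim I(W)=H$.
{\normalfont (b)} If $f\in I(W)$ and $A\subseteq A(W,f)$, then $f\in I(W_A)$.
\end{proposition}

\begin{prooff}
(a) Let $a\in\mcA'$ with $|a|<c$. For each $j$ with $a_j>0$, choose $\chi_j\in N^*$ equal to 1 on $u_{ja_j}$ and to 0 on the other $u_{il}$ with $l\le a_i$. For $\phi$ in the annihilator $F_a^\perp$, let $f_{a,\phi}$ be the polynomial (\ref{eq:omega}) built from $\omega=\phi\wedge\bigwedge_j\chi_j$ and the singletons $\{j\}$ with $a_j>0$.

Restrict it to the subspace where $x_{jl}=0$ for $j\ge2$, $l>b_j$. The result is zero unless $b\ge a$, and it is $\phi(y_1)x^{(a)}$ for $b=a$. Taking a minimal $a$ in a supposed linear relation shows that these polynomials span a space of dimension $\sum_a\dim F_a^\perp=H$. Proposition \ref{prop:upper} gives equality.

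(b) Represent $\xi\in A$ by a vector of $V_1$. The derivative of $f$ along this vector does not depend on the first block, and it vanishes on $W$. Since $W+V_1=V$, it vanishes identically.
\end{prooff}

\subsection{Enlarging the subspace}

The next estimate holds for every $A$, however special its position with respect to the blocks. The partitions into boxes in its proof follow the idea of activities in matroids and polymatroids (see \cite{Kal}).

\begin{theorem}\label{th:key}
For regular $W$ and every $s$-dimensional subspace $A\subseteq N$,
\[
H-\dim I(W_A)\ge\frac{2s}{c+s}\,H .
\]
\end{theorem}

\begin{prooff}
The cases $s=0$ and $s=c$ are trivial. Let $0<s<c$ and $e=c-s$. Choose the bases of the blocks generically. Then:
\begin{enumerate}
\item[(i)] any $c$ of the $u_{jl}$ form a basis of $N$;
\item[(ii)] if $B$ is spanned by $A$ and some $u_{il}$ with $i\ne j$, then the first $\dim(N_j+B)/B$ vectors $u_{jl}$ are independent modulo $B$.
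\end{enumerate}
Condition (i) is open and holds for the standard bases. Each of the finitely many conditions (ii) holds for a generic basis of $V_j$, whatever the other bases are.

For $a\in\mcA'$ let $e_a=\dim N/(A+F_a)$. By (ii), exactly $e_a$ values of the first coordinate make $a$ nonspanning for $W_A$. So proposition \ref{prop:upper} gives
\[
\dim I(W_A)\le k:=\sum_{a\in\mcA'}e_a .
\]

{\em Step 1: a partition of $\mcA'$.}
Call $b\in\mcA'$ {\em free} if $\dim(A+F_b)=s+|b|$. Put $B_j=A+\Lin(u_{il}\mid i\le j,\ l\le b_i)$, and call $j\ge2$ {\em closed} for $b$ if $N_j\subseteq B_j$. Let $Z_b$ be the box of integer vectors $z$ with $0\le z_j\le n_j-b_j$ for closed $j$, and $z_j=0$ otherwise.

Given $a\in\mcA'$, define successively $b_j=\min(a_j,\dim(N_j+B_{j-1})/B_{j-1})$. By (ii), $b$ is free and $A+F_a=A+F_b$. The vectors $a$ that lead to a given free $b$ are exactly those of $b+Z_b$.

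If $|b|<e$, then by (i) the proper subspace $A+F_b$ contains at most $s+|b|$ of the $u_{jl}$. So the side lengths of $Z_b$ add up to at most $s$. Consequently the function
\[
\psi(b)=\sum_{z\in Z_b}(s-|z|)_+
\]
satisfies $\psi(b)\ge s\,\#Z_b/2$ when $|b|<e$. Also, for $a=b+z$ we have $(c-|a|)_+-e_a=(s-|z|)_+$, both when $|b|<e$ and when $|b|=e$. Summing over free $b$,
\begin{equation}\label{eq:psi}
H-k=\sum_b\psi(b),\qquad k=\sum_b\#Z_b\,(e-|b|)\le\frac2s\sum_b\psi(b)(e-|b|).
\end{equation}

The function $\psi$ is nondecreasing. Indeed, if $b\le b'$ are free and $j$ is closed for $b$, then $b'_j=b_j$ and $j$ is closed for $b'$. Hence $Z_b\subseteq Z_{b'}$.

{\em Step 2: a partition of the free vectors.}
Let $\Gamma\subseteq[2..J]$ and $N_\Gamma=\sum_{j\in\Gamma}N_j$. Let $B$ be spanned by $A$ and some vectors $u_{il}$ with $i\notin\Gamma$. Denote by $P(\Gamma,B)$ the set of $(b_j)_{j\in\Gamma}$ for which the $u_{jl}$, $l\le b_j$, are independent modulo $B$. We claim that $P(\Gamma,B)$ is a disjoint union of boxes whose top corners have coordinate sum $r=\dim(N_\Gamma+B)/B$.

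This is clear for empty $\Gamma$. Otherwise take $j\in\Gamma$ and put $\Gamma'=\Gamma\setminus\{j\}$ and $q=\dim(N_\Gamma+B)/(N_{\Gamma'}+B)$. By (ii), the part of $P(\Gamma,B)$ with $b_j\le q$ is $[0..q]\times P(\Gamma',B)$, and the rank belonging to the second factor is $r-q$. A nonempty part with $b_j=i>q$ is $\{i\}\times P(\Gamma',B')$, where $B'=B+\Lin(u_{j1},\dots,u_{ji})$. Here $N_{\Gamma'}+B'=N_\Gamma+B$, so the rank is $r-i$. The claim follows by induction.

{\em Step 3: averaging.}
Let $\Gamma$ be one of $\Gamma_1,\Gamma_2,\Gamma_3$, so that $N_\Gamma=N$. Fix the coordinates of a free $b$ outside $\Gamma$. Step 2 applies to the remaining coordinates $b_\Gamma$, with $r=e-|b|+|b_\Gamma|$. Since $\psi$ is nondecreasing, on each box the $\psi$-weighted mean of a coordinate is at least the midpoint of its range. So the weighted mean of $|b_\Gamma|$ is at least $r/2$. Summing over all boxes and all outside coordinates gives
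\[
\sum_b\psi(b)|b_\Gamma|\ge\sum_b\psi(b)(e-|b|).
\]
Adding these three inequalities yields $4\sum_b\psi(b)(e-|b|)\le e\sum_b\psi(b)$. By (\ref{eq:psi}), $k\le\frac e{2s}(H-k)$. This is equivalent to $H-k\ge2sH/(c+s)$.
\end{prooff}

%=======================================================================
\section{Pairs of subspaces}\label{sec:Pairs}

We now count pairs of subspaces that fit the same $T$. Such incidence counts are standard for linear spaces on complete intersections \cite{DM,BCFS} and for linear syzygies of generic forms \cite{HL}. The difficulty here is that the blocks create special pairs with many common relations. We control these through their tangent spaces, using an elementary bound of Macaulay type.

\begin{proposition}\label{prop:tan}
Let $f\in R(W)$ and $W\subseteq U\subseteq V$. Put $t=\dim U/W$ and $s=\dim(A(W,f)\cap U/W)$. The variety of $d$-dimensional subspaces of $U$ on which $f$ vanishes has dimension at most $sd+\binom{t-s}2$ at $W$.
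\end{proposition}

\begin{prooff}
Choose a basis $\xi_1,\dots,\xi_t$ of $U/W$ whose last $s$ vectors lie in $A(W,f)$. The polynomials $q_i=\partial_{\xi_i}f|_W$, $i\le t-s$, are linearly independent, and we may arrange that their leading monomials are distinct. A tangent vector is a tuple of linear forms $\lambda_1,\dots,\lambda_t$ on $W$ with $\sum_{i\le t-s}\lambda_iq_i=0$.

Multiply the leading monomial of each $q_i$ by the $d$ variables. Any two of the resulting sets share at most one monomial. So the linear map $(\lambda_i)\mapsto\sum\lambda_iq_i$ has rank at least $(t-s)d-\binom{t-s}2$.
\end{prooff}

By proposition \ref{prop:exact}, the pairs $(W,f)$ with $W$ regular and $f\in R(W)$ form a vector bundle $\mcR$ of dimension $cd+H-c$. The graded pieces of $R(W)$ also have constant dimension, since these dimensions are upper semicontinuous and have constant sum. Put
\[
Y=\{(W,W',f)\mid W\ne W'\text{ regular},\ f\in R(W)\cap R(W')\}.
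\]

\begin{theorem}\label{th:pairs}
Let the design be standard and $\delta\ge0$, and put $\varepsilon=\min(1,\delta/c)$. Then $\dim Y\le\dim\mcR-\varepsilon$.
\end{theorem}

\begin{prooff}
For any design, $\delta=1-K$ if $c=1$, and $\delta=J+1-2(n-1)\le3-n$ if $c=2$. Thus
\begin{equation}\label{eq:small}
\delta<0\quad\text{whenever } c\le2\text{ and }n\ge4 .
\end{equation}
So $c\ge3$. Put $\eta=H/c\ge K$. We have $\eta\ge\binom{c+1}2$: by (\ref{eq:H}), this follows from $K\ge3c+1$ for $c\le5$, and from $H\ge\binom{c+3}4$ for $c\ge6$.

Let $Y_0$ be an irreducible component of $Y$. Let $Z,Z'\subseteq\mcR$ be the closures of its images under the projections to $(W,f)$ and to $(W',f)$. By symmetry we may assume $\dim Z'\le\dim Z$. Let $s=\dim A(W,f)$ at a generic point of $Y_0$, and put $e=c-s$. In a fiber of $Y_0\to Z'$ only $W$ varies, so proposition \ref{prop:tan} gives
\begin{equation}\label{eq:fiber}
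\dim Y_0\le\dim Z'+sd+\tbinom e2 .
\end{equation}

{\em Case $s\ge1$.}
A generic point of $Z$ is obtained by choosing $W$, then an $s$-dimensional $A$, and then $f\in R(W_A)$; see proposition \ref{prop:exact}(b). By theorem \ref{th:key},
\[
\dim Z\le cd+se+H-\frac{2sH}{c+s}-e .
\]
Insert this into (\ref{eq:fiber}), using $\dim Z'\le\dim Z$ and $\frac{2sH}{c+s}=s\eta+\frac{se\eta}{c+s}$. We get
\[
\dim Y_0\le\dim\mcR-s(\eta-K)-\frac{se}{c+s}\Big(\eta-\frac{(c+s)(c+s-1)}{2s}\Big).
\]
The last fraction is convex in $s$. It equals $\binom{c+1}2$ at $s=1$ and $2c-1\le\binom{c+1}2$ at $s=c$, so it is at most $\eta$. Since $\eta-K=\delta/c$, the required bound follows.

{\em Case $s=0$.}
Suppose that $\dim Y_0>\dim\mcR-\varepsilon$. By (\ref{eq:fiber}), $Z'$ has codimension less than $\binom c2+\varepsilon$ in $\mcR$. Write $f=f_2+f_+$, where $f_2$ is the quadratic part and $f_+$ contains the higher degrees.

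We first show that, for every regular $W$ and every nonzero $\xi\in N$, the map $f\mapsto\partial_\xi f_+|_W$ on $R(W)$ has rank at least
\begin{equation}\label{eq:rank}
\tbinom c2+(c-1)+\varepsilon .
\end{equation}
Let $c\ge4$. Take the polynomials (\ref{eq:omega}) built from two or three of the groups $\Gamma_i$, and represent $\xi$ in $V_1$. Differentiation replaces $y$ by $\xi$. By (\ref{eq:onto}), the rank is at least $3\binom{c-1}2+\binom{c-1}3\ge\binom{c+1}2$, which is enough. Now let $c=3$. By proposition \ref{prop:exact}(b) and theorem \ref{th:key}, the map $f\mapsto\partial_\xi f|_W$ on $I(W)$ has rank at least $H/2$. Degrees 1 and 2 contribute at most $1+d=K$. The higher degrees therefore contribute at least $H/2-K=(K+\delta)/2\ge5+\varepsilon$. This proves (\ref{eq:rank}).

The line spanned by $\xi$ depends on $c-1$ parameters. So the locus $A(W,f_+)\ne0$ has codimension at least $\binom c2+\varepsilon$ in $\mcR$, and it does not contain $Z'$. Hence on a dense open subset of $Y_0$ we have $A(W',f_+)=0$, and $U=W+W'$ has a constant dimension $d+t$ with $t\ge1$. Put
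\[
\gamma=t(c-t)+\tbinom t2\ge1 .
\]
Given $(W,f_+)$, the space $U$ depends on at most $t(c-t)$ parameters. Given also $U$, the space $W'$ depends on at most $\binom t2$ parameters, by proposition \ref{prop:tan} applied to $f_+$ at $W'$. Thus $W'$ contributes at most $\gamma$ dimensions.

It remains to count the choices of $f_2$. Alternating 2-forms on $N$, restricted to $(U/W)\times N$, form a space of dimension $\gamma$. By (\ref{eq:onto}), the restrictions to $U$ of the polynomials $\omega(y,y_{\Gamma_i})$, $i=1,2,3$, span a space of dimension $3\gamma$.

On the other hand, a quadratic form on $U$ that vanishes on both $W$ and $W'$ is given by a bilinear form on $(U/W)\times(U/W')$. The space $U\cap V_1$ maps onto both factors, so it has a $t$-dimensional subspace that maps isomorphically onto both. Since $f_2$ vanishes on $V_1$, its bilinear form is alternating on this subspace. So $f_2|_U$ lies in a space of dimension at most $\binom t2\le\gamma$.

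Thus vanishing on $W'$ imposes at least $2\gamma$ conditions on $f_2\in R(W)$. Altogether $\dim Y_0\le\dim\mcR+\gamma-2\gamma\le\dim\mcR-1$, a contradiction.
\end{prooff}

\begin{corollary}\label{cor:std}
Let the design be standard. If $\delta>0$, then (U) holds. If $\delta=0$, then for generic $(W,S)$ only finitely many $d$-dimensional subspaces fit $T$.
\end{corollary}

\begin{prooff}
Put $p=\dim\mcP^+$ and $H'=H-c$. The pairs $(W,T)$ such that $W$ is regular and fits $T$ form a vector bundle $\mcF$ of dimension $cd+p-H'$. Every point of $\mcF$ comes from some $(W,S)$, so it suffices to treat a generic point of $\mcF$.

Let $D$ be the set of triples $(W,W',T)$ in which $W\ne W'$ are regular and both fit $T$. Over a pair with $\dim(R(W)\cap R(W'))=k$, the fiber of $Y$ has dimension $k$, and the fiber of $D$ has dimension $p-2H'+k$. Hence
\[
\dim D=\dim Y+p-2H'\le\dim\mcF-\varepsilon .
\]
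So for generic $(W,T)$ only finitely many other regular subspaces fit, and none does if $\delta>0$. In particular, the projection $(W,T)\mapsto T$ of $\mcF$ has an image of dimension $\dim\mcF$.

Nonregular subspaces $W'$ form a family of dimension less than $cd$, and they satisfy $\dim R(W')\ge H'$ by semicontinuity. The functionals that they fit thus form a set of dimension less than $\dim\mcF$. A generic $T$ in the image of $\mcF$ avoids this set.
\end{prooff}

%=======================================================================
\section{Main system of equations}\label{sec:Main}

We return to arbitrary designs. To {\em merge} several blocks is to regard their direct sum as a single block. This changes neither $V$ nor $c$.

\begin{proposition}\label{prop:mono}
Fix $d$.
{\normalfont (a)} If (U) holds after some blocks are merged, it holds for the original design.
{\normalfont (b)} If (U) holds for a design with $n>d$, it still holds when one weight is increased by 1.
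\end{proposition}

\begin{prooff}
(a) Merging replaces $\mcP$ by a subspace. So a subspace that fits in the original design also fits in the merged one.

(b) Let $\pi$ be the projection along a standard basis vector $u$ of the enlarged block. The map $(W,S)\mapsto(\pi W,\pi S)$ is dominant. If $W'$ fits $T$, then $\pi W'$ fits the projected moments, so generically $\pi W'=\pi W$. Using two such vectors $u,u'$ we get $W'\subseteq(W+\Lin(u))\cap(W+\Lin(u'))$. This intersection is $W$, since $W$ is regular of codimension at least 2.
\end{prooff}

In place of (G3) we use a condition that involves only the numbers $L_j$ and $K$.
\begin{enumerate}
\item[(G4)] The measurements can be divided into four groups, each of weight at least $c$. If $c=3$ and all $L_j\le3$, then in addition $J\ge10$.
\end{enumerate}

\begin{theorem}\label{th:main}
Let $\mu_\beta$ be a generic distribution satisfying (G1) and (G2), and let $\delta$ be given by (\ref{eq:delta}).
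\begin{enumerate}
\item[(a)] If $\delta>0$ and (G4) holds, then in every normalized solution of (\ref{eq:sys}) the vectors $\alpha^1,\dots,\alpha^K$ form a basis of $Q$. Moreover, $Q$ is the only subspace of dimension at most $K$ that supports a distribution with the same law of $X$.
\item[(b)] If $\delta=0$ and (G4) holds, then the normalized solutions span only finitely many subspaces.
\item[(c)] If $\delta<0$, then for any design there is a continuum of distributions satisfying (G1) and (G2), with the same law of $X$ and with pairwise different subspaces $Q$.
\end{enumerate}
\end{theorem}

\begin{prooff}
(a), (b) By proposition \ref{prop:fit} it suffices to prove (U), or finiteness in case (b). If some $n_j\ge c$, the design is standard after renumbering, and corollary \ref{cor:std} applies.

Suppose that all $n_j<c$. By (\ref{eq:small}), $c\ge3$. We show that merging gives a standard design with $\delta>0$. Then (U) follows from proposition \ref{prop:mono}(a).

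Let $c\ge4$. Shrink each of the four groups to a minimal set of weight at least $c$, and put the other measurements aside. Each group now has at least two members and weight at most $2c-2$. Merge the first group. Keeping $c$ fixed, we obtain a standard design with $K\le7(c-1)$. In each of the three other groups, every sum in $[1..c-1]$ is attained by at least two index vectors. So $H$ is at least the coefficient of $z^{c-1}$ in $(1+z)^3/(1-z)^5$, which gives
\[
H\ge c^2(c^2+2)/3>7c(c-1)\ge cK .
\]
Now return the other measurements one at a time, still keeping $c$ fixed. Each increases $cK$ by at most $c(c-1)$. Counting the vectors whose new coordinate is 1 shows that it increases $H$ by at least $\binom{c+2}4\ge c(c-1)$. So $\delta$ stays positive.

Let $c=3$, and let $J_3$ measurements have three outcomes, so that $K=J+J_3-2$. If $J_3\ge1$, merge one of them with another member of its group. The merged design is standard and has $H\ge\binom J2+J_3$. Hence $\delta\ge\binom J2-5J+6$, which is positive for $J\ge10$. If $J_3=0$, then $J\ge12$. Merging three members of one group gives a standard design with $H>\binom{J-1}2>3(J-2)$.

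(c) Fix $m$. Let $\sigma$ be the number of components of $S$, and let $p=\dim\mcP^+$. Near a generic real point the map $(W,S)\mapsto T$ has constant rank. So its fiber is locally a manifold of dimension at least $cd+\sigma-p$. By proposition \ref{prop:upper}, the part of the fiber with $W$ fixed has dimension
\[
\sigma-p+\dim R(W)\le\sigma-p+H-c .
\]
Since $\delta<0$ means $H-c<cd$, the subspace $W$ is nonconstant on every neighborhood in the fiber. It therefore takes a continuum of values there. By proposition \ref{prop:real}, all nearby points come from distributions.
\end{prooff}

Condition (G4) is designed for $K$ near the threshold, where $c$ is small. The next theorem treats all $K$ at once. We say that $Q$ is {\em generically identifiable} if the conclusion of theorem \ref{th:main}(a) holds.

\begin{theorem}\label{th:all}
Suppose that the measurements can be divided into four groups, each of weight at least $\max(20,3n^{1/3})$. Let $K^*$ be the largest $K\le n$ with $\delta>0$. Then $Q$ is generically identifiable for every $K\le K^*$. For $K^*<K\le n$ the conclusion of theorem \ref{th:main}(c) holds, with one possible exception: $K=K^*+1$ may have $\delta=0$, and then the conclusion of theorem \ref{th:main}(b) holds.
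\end{theorem}

\begin{prooff}
Put $w=\lceil\max(20,3n^{1/3})\rceil\le n/4$. For $c\le w$, condition (G4) holds. The coefficients of $\prod_j(1+z+\dots+z^{n_j})$ are symmetric and unimodal, and $H/c$ is the mean of the first $c$ of them. So $\delta/c=H/c-(n+1-c)$ is strictly increasing for $c\le w$. It is positive at $c=w$, where $H/w\ge\binom{w+3}4/w>w^3/24>n$. By theorem \ref{th:main}, it remains to prove (U) for $c>w$. Merge each group into one block.

Let $d\ge21$, and put $c'=\min(w,\lfloor d/3\rfloor)\ge7$. Since $4c'\le d+c'\le n$, we can lower the four weights until their sum is $d+c'$, keeping each at least $c'$. The new design is standard, and
\[
H/c'\ge(c'+1)(c'+2)(c'+3)/24 .
\]
If $c'=w$, the right side exceeds $n\ge K$. Otherwise it exceeds $3(c'+1)\ge K$. So corollary \ref{cor:std} and proposition \ref{prop:mono} give (U).

For $d\le20$ we use the classical argument of Anderson and Rubin \cite{AR}. Generically $W$ projects injectively to every block, and the columns of the covariance matrix that belong to any one block span $W$. If a $d$-dimensional $W'$ fits $T$, some symmetric matrix with columns in $W'$ has the same off-diagonal blocks. So the image of $W'$ in $V/V_j$ contains that of $W$, and by dimension they are equal. Hence $W'\subseteq(W+V_1)\cap(W+V_2)$. This equals $W$, because $W\cap(V_1+V_2)=0$.
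\end{prooff}

\begin{corollary}
Let $2\le K\le n$.
\begin{enumerate}
\item[(a)] For binary measurements and $K\ge10$, $Q$ is generically identifiable if and only if $J\ge K+2$.
\item[(b)] If $J\ge80$ and $J\ge6\max_jL_j$, then $Q$ is generically identifiable if and only if $K\le n-2$.
\end{enumerate}
\end{corollary}

\begin{prooff}
Necessity follows from (\ref{eq:small}). For sufficiency, note that $H\ge1+J(J+1)/2$ when $c=3$.

(a) For $J=K+2$, condition (G4) holds and $\delta>0$, so the proof of theorem \ref{th:main} gives (U). Proposition \ref{prop:mono} extends it to larger $J$.

(b) Since $n<J^2/6$, we have $\delta>0$ at $c=3$. Sort the measurements by weight and deal them cyclically into four groups. Each group has at least 20 members. The group weights differ by at most $\max_jn_j\le n/6$, so each is at least $n/8$. As $\max(20,n/8)\ge3n^{1/3}$, theorem \ref{th:all} applies.
\end{prooff}

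\begin{example}
Table \ref{tab} compares the exact range with the earlier bound (\ref{eq:old}) and with the limit (\ref{eq:cov}) on restoring the covariance matrix from second moments. In none of these designs does $\delta=0$ occur at $K^*+1$.
$\blacksquare$
\end{example}

\begin{table}[ht]
\centering
\caption{\label{tab}Largest dimension $K$ for $J$ measurements with $L_j$ outcomes each.}
\begin{tabular}{|c|c|c||c|c|c|}
\hline
$J$&$L_j$&$n$&bound (\ref{eq:old})&limit (\ref{eq:cov})&exact value $K^*$\\
\hline\hline
100&2&100&50&87&98\\
30&5&120&57&97&118\\
10&11&100&41&68&96\\
4&101&400&101&200&382\\
\hline
\end{tabular}
\end{table}

\begin{remark}
Column $\ell$ of the moment matrix of \cite{K04} has entries $M_{\ell+\boldsymbol l_j}$ in the blocks $j\in\mcJ(\ell)$, and is unknown in the other blocks. Condition (G3) implies that all completions of rank at most $K$ have the same $K$-dimensional column space.

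Suppose that $c\le\min_jn_j$. Then $W'+V_j=V$ for every regular $W'$ and every $j$. So each column with an unknown block can be completed inside the subspace $Q'$ determined by $m$ and $W'$. The only other column is $m$ itself. Thus (G3) fails for every distribution. This happens at $K=K^*$ in the last three rows of table \ref{tab}, although $Q$ is generically identifiable there.
$\blacksquare$
\end{remark}

Finally we turn to the unknowns $h^v_\ell$. The sufficiency below extends the argument of \cite[Theorem 7.8]{K04}, which treats orders 1 and 2.

\begin{theorem}\label{th:cond}
Let $\mu_\beta$ be generic, and fix a normalized basis $\alpha^1,\dots,\alpha^K$ of $Q$. Let $1\le r\le|\mcJ(\ell)|$. If every set of $|\mcJ(\ell)|-r+1$ measurements from $\mcJ(\ell)$ has weight at least $K-1$, then (\ref{eq:sys}) determines all $h^v_\ell$ with $|v|=r$. Otherwise there is a distribution with the same $Q$ and the same law of $X$ for which some $\Expec(G^v\mid X=\ell)$, $|v|=r$, is different.
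\end{theorem}

\begin{prooff}
Since $W$ is regular, the forms $\alpha_{jl}(g)$ of any set of measurements of weight at least $d$ span all linear forms in $g$. Under the stated condition we can therefore expand the $r$ factors of $g^v$ one after another, each time using measurements of $\mcJ(\ell)$ that do not yet occur in the current term. By (\ref{eq:Phi}), $h^v_\ell$ becomes a linear combination of the $M_{\ell'}$, with coefficients that depend only on the basis.

Otherwise, take a set of $|\mcJ(\ell)|-r+1$ measurements from $\mcJ(\ell)$ of weight less than $d$. A generic $W$ contains a line on which the blocks of this set vanish and each $\beta_{j\ell_j}$, $j\notin\mcJ(\ell)$, is nonconstant. Some coordinate $G_k$ is nonconstant on this line. The polynomial $q=G_k^r\prod_{j\notin\mcJ(\ell)}\beta_{j\ell_j}$ has degree $r+J-|\mcJ(\ell)|\le J$ on the line, while every element of $\mcP$ has smaller degree there. So $q\notin\mcP|_W$. By proposition \ref{prop:real}, we can change $\Expec q$ slightly without changing the expectation of any element of $\mcP$.
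\end{prooff}

\begin{remark}
The case $\ell=0$, $r=J$ is the most restrictive one. It shows that, for a fixed basis, all the unknowns $h^v_\ell$ are generically determined if and only if $K\le\min_jL_j$. This confirms the suggestion made at the end of section 7 of \cite{K04}. For $K$ near $K^*$, theorem \ref{th:cond} shows that $Q$ can be identifiable while most conditional moments are not.
$\blacksquare$
\end{remark}

%=======================================================================
\section{Conclusion}

Under the hypothesis of theorem \ref{th:all}, system (\ref{eq:sys}) generically determines the supporting subspace whenever $\delta>0$. When $\delta<0$, no method can do so, whatever the design. Theorem \ref{th:cond} describes which conditional moments can be recovered once the subspace is known.

Two cases remain open. For $\delta=0$ we have proved finiteness, but have not decided uniqueness. For very small designs, and for designs dominated by at most three measurements, we have proved only the necessary condition $\delta\ge0$, together with what proposition \ref{prop:mono} transfers from other designs.

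The proofs count dimensions and do not supply an efficient algorithm. Finding one that works up to $K^*$ is a natural next problem.

\begin{thebibliography}{99}

\bibitem{AMR} E.~S. Allman, C.~Matias, and J.~A. Rhodes. Identifiability of parameters in latent structure models with many observed variables. {\em Ann. Statist.}, 37:3099--3132, 2009.

\bibitem{AR} T.~W. Anderson and H.~Rubin. Statistical inference in factor analysis. In {\em Proc. Third Berkeley Symp. Math. Statist. Probab.}, vol.~5, 111--150, 1956.

\bibitem{BCFS} F.~Bastianelli, C.~Ciliberto, F.~Flamini, and P.~Supino. On complete intersections containing a linear subspace. arXiv:1812.06682.

\bibitem{BB} P.~A. Bekker and J.~M.~F. ten Berge. Generic global identification in factor analysis. {\em Linear Algebra Appl.}, 264:255--263, 1997.

\bibitem{CG} L.~Chen and Y.~Gu. A spectral method for identifiable grade of membership analysis with binary responses. arXiv:2305.03149.

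\bibitem{C} A.~Conca. Linear spaces, transversal polymatroids and ASL domains. {\em J. Algebraic Combin.}, 25:25--41, 2007.

\bibitem{CT} A.~Conca and M.~C. Tsakiris. Resolution of ideals associated to subspace arrangements. {\em Algebra Number Theory}, 16:1121--1140, 2022.

\bibitem{CX} C.~Cui and G.~Xu. Identifiability of latent variable models with flexible latent distributions. arXiv:2611.23052.

\bibitem{DM} O.~Debarre and L.~Manivel. Sur la vari\'et\'e des espaces lin\'eaires contenus dans une intersection compl\`ete. {\em Math. Ann.}, 312:549--574, 1998.

\bibitem{HL} M.~Hochster and D.~Laksov. The linear syzygies of generic forms. {\em Comm. Algebra}, 15:227--239, 1987.

\bibitem{Kal} T.~K\'alm\'an. A version of Tutte's polynomial for hypergraphs. {\em Adv. Math.}, 244:823--873, 2013.

\bibitem{K04} M.~Kovtun, I.~Akushevich, K.~G. Manton, and H.~D. Tolley. Grade of membership analysis: one possible approach to foundations. arXiv:math/0403373.

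\bibitem{K07} M.~Kovtun, I.~Akushevich, K.~G. Manton, and H.~D. Tolley. Linear latent structure analysis: mixture distribution models with linear constraints. arXiv:math/0507025.

\bibitem{WC} M.~A. Woodbury and J.~Clive. Clinical pure types as a fuzzy partition. {\em J. Cybernetics}, 4:111--121, 1974.

\end{thebibliography}

\end{document}
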